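# Segmented Compressive Sampling with a Composite Number of Branches: $p-1$ Orthogonal Latin Squares of Order $p(p+1)$ for Every Prime $p$, and Exponent $1/3$ for Almost All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmented compressive sampling (CS) forms additional samples by permuting the sub-samples of $m_o$ analog branches. Its performance limits at extension rates above one were derived for prime $m_o$, using groups of rows with a prescribed correlation pattern. For general $m_o$, the largest extension rate with this pattern equals $N(m_o)$, the maximum number of mutually orthogonal Latin squares of order $m_o$. This paper gives a direct construction showing that $N(p(p+1))\ge p-1$ for every prime $p$. Hence $N(v)>\sqrt v-3/2$ for infinitely many $v\equiv2\pmod4$, where the classical product bound gives only one square. It is also shown that, for every $A\ge1$, the bound $N(v)\ge v^{1/3}(\ln v)^{-5A-25}$ holds for all but $O_A(x(\ln x)^{-A})$ orders $v\le x$. Both results are unconditional. No new bound is claimed for the remaining orders.

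## I. Introduction

In compressive sampling (CS), a signal $\mathbf x\in\mathbb R^n$ is estimated from the samples
$$\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf z \tag{1}$$
where $\boldsymbol\Phi\in\mathbb R^{m\times n}$ is the sampling matrix and $\mathbf z$ is noise. A conventional analog-to-information converter needs one branch of mixer and integrator (BMI) for each row of $\boldsymbol\Phi$. The segmented CS method of Taheri and Vorobyov [1] reads each of $m_o$ BMIs several times per period and recombines the readings. This gives $m=(1+\alpha)m_o$ samples, where $\alpha$ is the extension rate.

Fang, Vorobyov and Jiang [2] bounded the information carried by these correlated samples. Their lower bound on the required number of BMIs decreases with $\alpha$ for long signals, so one wants to know how large $\alpha$ can be. For $\alpha>1$, their analysis uses groups of rows in which two rows share no segment within a group and exactly one segment across groups. They construct such groups when $m_o$ is prime.

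For general $m_o$, these groups are equivalent to mutually orthogonal Latin squares (MOLS), whose study goes back to Euler. Let $N(v)$ be the maximum number of MOLS of order $v$. Then $N(v)=v-1$ for prime powers $v$. MacNeish [3] showed that $N(v)+1$ is at least the smallest prime-power factor in the factorization of $v$. For $v\equiv2\pmod4$ this gives one square, and Euler conjectured that there is never a second. Bose, Shrikhande and Parker [4] disproved the conjecture for all such $v>6$.

Several bounds are known for all large orders. Chowla, Erdős and Straus [5] obtained the exponent $1/91$. Wilson [6] raised it to $1/17$, Beth [7] to $1/14.8$, and Lu [8] to $10/143$. These proofs combine recursive constructions with sieves. Direct constructions at other than prime-power orders have largely been found one order at a time; see the tables in [9] and the recent results of Rosin [10]. Bereg and Dukes [11] studied the related problem in which the rows need not form groups.

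In this paper, we prove two lower bounds.

1. For every prime $p$, there are $p-1$ MOLS of order $p(p+1)$. The value for $p=5$ was found by Abel and Todorov [12]. We know of no earlier unconditional infinite family of orders $v\equiv2\pmod4$ with $N(v)\gg\sqrt v$.
2. The bound $N(v)\ge v^{1/3-o(1)}$ holds on a set of orders of density one. We know of no published exponent for almost all orders that exceeds those listed above for all orders.

Both results rest on one new device. It is a table with one blank per column in which the sums of any two columns run through $\mathbb F_p$. A conic in $\mathbb F_p^2$ converts these sums into differences, and so allows new symbols to be adjoined to a design of order $p^2$. A circle adjoins $p$ symbols, and a parabola adjoins $p-1$.

The other tools are known. They are the method of differences [4], [9], Wilson's inflation [6] as extended by Wojtas [13] and by Brouwer and van Rees [14], and the circle method. Our minor-arc argument uses Gallagher's passage to short sums, in the manner of [15].

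Section II gives the setting and the preliminary lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes. A number-theoretic lemma is proved in the Appendices.

## II. Problem Formulation, Assumptions and Preliminaries

### A. Sampling Matrix Assumptions

Write $[v]=\{1,\dots,v\}$. Each row of $\boldsymbol\Phi$ is divided into $m_o$ segments of equal length, and the $m_o$ original rows belong to the BMIs. An additional row is described by a map $\pi:[m_o]\to[m_o]$: its segment $s$ is copied from segment $s$ of original row $\pi(s)$. The pattern used in [2] is the following.

- **(A1)** Each $\pi$ is a permutation.
- **(A2)** The additional rows form $\alpha$ groups of $m_o$ rows, and two rows in the same group share no segment.
- **(A3)** Two rows in different groups share exactly one segment.

**Lemma 1:** *Rows satisfying (A1)–(A3) exist if and only if $\alpha\le N(m_o)$.*

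*Proof:* By (A2), group $g$ has exactly one row with $\pi(s)=b$. Let $L_g(s,b)$ be its index within the group. Then $L_g(s,\cdot)$ is a bijection, and by (A1) so is $L_g(\cdot,b)$. Thus $L_g$ is a Latin square. Assumption (A3) says that, for $g\ne g'$, the pair $(L_g,L_{g'})$ takes each value exactly once, which is orthogonality. Conversely, the cells carrying one symbol of a Latin square form the graph of a permutation. The permutations obtained in this way from $\alpha$ MOLS satisfy (A1)–(A3). ∎

### B. Arrays with a Hole

Consider words of length $k$ in which each coordinate has an alphabet of $u$ *ordinary* symbols and $h$ *hole* symbols. A set of such words is a **$[k;u,h]$-array** if the following two conditions hold.

- No word contains two hole symbols.
- In any two coordinates, every pair of symbols that are not both hole symbols occurs in exactly one word.

In design theory, this is an incomplete transversal design of order $u+h$ with a hole of order $h$. We use three standard facts [9].

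- **(F1)** For $k\ge3$, a $[k;v,0]$-array exists if and only if $N(v)\ge k-2$. Its words are $(s,b,L_1(s,b),\dots,L_{k-2}(s,b))$.
- **(F2)** A $[k;v,0]$-array exists if $v$ is a prime power and $k\le v+1$.
- **(F3)** If a $[k;u,h]$-array and a $[k;h,0]$-array exist, then so does a $[k;u+h,0]$-array. It is obtained by placing the second array on the hole symbols of the first.

The next lemma is the usual construction from a quasi-difference matrix.

**Lemma 2:** *Let $G$ be an abelian group of order $u$. Suppose that a list of base words of length $k$, with entries in $G$ or blank, has the following properties.*

- *Each base word has at most one blank, and each coordinate is blank in exactly $h$ base words.*
- *For $j\ne j'$, the differences $x_j-x_{j'}$ over the base words with no blank at $j$ or $j'$ run through $G$ exactly once.*

*Then a $[k;u,h]$-array exists.*

*Proof:* Replace the $h$ blanks in each coordinate by $h$ distinct hole symbols. For each base word and each $g\in G$, form a word by adding $g$ to all ordinary entries. A pair of ordinary symbols determines the base word through its difference, and then determines $g$. In a mixed pair, the hole symbol determines the base word and the ordinary symbol determines $g$. ∎

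We also need two cases of the inflation constructions of [6], [13], [14]. A proof is included for completeness.

**Lemma 3:** *Let $t\ge k$ be prime and let $r\le t+1-k$. Suppose that a $[k;u,0]$-array and $[k;u,w_i]$-arrays for $i\in[r]$ exist. Put $w=w_1+\dots+w_r$. Then there exist*

*(a) a $[k;ut,w]$-array;*

*(b) a $[k;u(t-1),u+w]$-array.*

*Proof:* Assign $k$ of the $t+1$ directions of the plane $\mathbb F_t^2$ to the coordinates. Let $\ell_j(P)$ be the line of direction $j$ through the point $P$. Choose distinct lines $\mathcal M_1,\dots,\mathcal M_r$ with unassigned directions. Take them parallel in case (a) and through the origin in case (b). Let $W_1,\dots,W_r$ be disjoint sets of sizes $w_1,\dots,w_r$, with union $W$. The symbols of coordinate $j$ are the elements of $W$ and the pairs $(\ell,x)$, where $\ell$ has direction $j$ and $x\in[u]$.

Consider each point $P$, omitting the origin in case (b). It lies on at most one $\mathcal M_i$. At $P$, place an array whose ordinary symbols in coordinate $j$ are $\{\ell_j(P)\}\times[u]$. Use a $[k;u,w_i]$-array with hole $W_i$ if $P\in\mathcal M_i$, and a $[k;u,0]$-array otherwise. Take the union of all these arrays.

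Fix two coordinates. The pair $(\ell,x),(\ell',x')$ can occur only at the point $\ell\cap\ell'$. A pair consisting of $(\ell,x)$ and an element of $W_i$ can occur only at $\ell\cap\mathcal M_i$. In both cases, the pair occurs exactly once unless that point was omitted. Pairs from $W$ never occur. This proves (a).

In case (b), the missing pairs are exactly those with both symbols in the sets $(\{\ell_j(0)\}\times[u])\cup W$. Taking these sets as the hole proves (b). ∎

## III. Main Results

### A. Case 1: $m_o=p(p+1)$

Let $p$ be an odd prime and let $k\le p+1$. Form a table with rows $i\in[p+2]$ and columns $j\in[k]$. Leave the entry blank if $i=j$, and otherwise put
$$\sigma_j(i)=\frac i2-\mathbf 1[j<i]\in\mathbb F_p. \tag{2}$$
The comparison $j<i$ is made in the integers, and the division is made in $\mathbb F_p$.

**Lemma 4:** *For $j\ne j'$, the sum $\sigma_j(i)+\sigma_{j'}(i)$ runs through $\mathbb F_p$ exactly once as $i$ runs through $[p+2]\setminus\{j,j'\}$.*

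*Proof:* The sum is the residue of $i-\mathbf 1[j<i]-\mathbf 1[j'<i]$. This integer is the rank of $i$ in the $p$-element set $[p+2]\setminus\{j,j'\}$. ∎

Lemma 2 requires differences, whereas Lemma 4 provides sums. The following proof converts one into the other.

**Theorem 1:** *For every odd prime $p$, a $[p+1;p^2,p]$-array exists. For every prime $p$,*
$$N\big(p(p+1)\big)\ge p-1. \tag{3}$$

*Proof:* For $p=2$, inequality (3) is trivial, so let $p$ be odd. Let $G$ be the additive group of $\mathbb F_{p^2}$. The trace $\operatorname{Tr}(x)=x+x^p$ is an $\mathbb F_p$-linear map onto $\mathbb F_p$, and its kernel has $p$ elements. Let $z_1,\dots,z_{p+1}$ be the solutions of $z^{p+1}=1$.

For each $i\in[p+2]$ and each $\beta\in\ker\operatorname{Tr}$, take the base word
$$x_j=z_j\big(\sigma_j(i)+\beta\big),\qquad j\in[p+1], \tag{4}$$
which is blank at $j=i$. Each coordinate is blank in exactly $p$ base words.

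Fix $j\ne j'$ and put $\zeta=z_j/(z_j-z_{j'})$. Since $z_j^p=z_j^{-1}$, we have
$$\zeta^p=\frac{z_j^{-1}}{z_j^{-1}-z_{j'}^{-1}}=\frac{z_{j'}}{z_{j'}-z_j}=1-\zeta .$$
Hence $\operatorname{Tr}(\zeta)=\operatorname{Tr}(1-\zeta)=1$. For $i\notin\{j,j'\}$, equation (4) gives
$$\frac{x_j-x_{j'}}{z_j-z_{j'}}=\beta+\zeta\,\sigma_j(i)+(1-\zeta)\,\sigma_{j'}(i). \tag{5}$$
As $\beta$ varies, the right-hand side runs once through the elements of trace $\sigma_j(i)+\sigma_{j'}(i)$. By Lemma 4, each value of the trace occurs for exactly one $i$. Thus the differences run through $G$ exactly once, and Lemma 2 gives the array.

Its hole has prime order $p$, so it can be filled by (F2) and (F3). Now (F1) gives (3). ∎

For $v=p(p+1)$, we have $p-1>\sqrt v-3/2$. Every prime $p\equiv1\pmod4$ gives $v\equiv2\pmod4$, so this bound holds at infinitely many of the orders in Euler's conjecture.

The length $p+1$ is within one of the largest possible for an array with these values of $u$ and $h$. To see this, fix an ordinary symbol in one coordinate of a $[k;u,h]$-array. It lies in $u+h$ words, and $(k-1)h$ of these contain a hole symbol. For $u=p^2$ and $h=p$, this forces $k\le p+2$.

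### B. Case 2: Almost All $m_o$

We first obtain a second hole size, coprime to the first, from the same table.

**Lemma 5:** *For every odd prime $p$, a $[p;p^2,p-1]$-array exists.*

*Proof:* Let $G=\mathbb F_p^2$, and put $\psi_j(i)=\sigma_j(i)-j$ for $j\in[p]$. Take two families of base words:
$$x_j=\lambda\big(\psi_j(i),\,\psi_j(i)^2\big),\qquad i\in[p+2],\ \lambda\in\mathbb F_p\setminus\{0\}, \tag{6}$$
$$x_j=(0,\lambda j),\qquad \lambda\in\mathbb F_p. \tag{7}$$
The words (6) are blank at $j=i$, so each coordinate has $p-1$ blanks.

Let $j<j'$ and $i\notin\{j,j'\}$. Then $\psi_j(i)-\psi_{j'}(i)$ is the residue of $j'-j-\mathbf 1[j<i<j']$. This integer lies between $1$ and $p-1$, so the residue is nonzero. The difference in (6) is
$$x_j-x_{j'}=\lambda\big(\psi_j(i)-\psi_{j'}(i)\big)\,\big(1,\ \sigma_j(i)+\sigma_{j'}(i)-j-j'\big).$$
By Lemma 4, these differences run once through the vectors with nonzero first component. The words (7) supply each remaining vector once. Lemma 2 applies. ∎

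**Theorem 2:** *Let $q,t,h$ be odd primes with $2q^2\le h\le q(t-q)$. Then*
$$N(q^2t+h)\ge q-2\qquad\text{and}\qquad N\big(q^2(t-1)+h\big)\ge q-2. \tag{8}$$

*Proof:* There are $[q;q^2,w_0]$-arrays for $w_0=0$, $q-1$ and $q$. They come from (F2), Lemma 5 and Theorem 1 with one coordinate deleted.

Let $w$ be $h$ or $h-q^2$, and put $r=\lceil w/q\rceil$. Then $q\le r\le t-q$ and $0\le rq-w<q$. Hence $w$ is a sum of $r$ terms, of which $rq-w$ equal $q-1$ and the rest equal $q$.

Apply Lemma 3 with $k=q$ and $u=q^2$. Part (a) with $w=h$ gives a $[q;q^2t,h]$-array. Part (b) with $w=h-q^2$ gives a $[q;q^2(t-1),h]$-array. Since $h$ is a prime exceeding $q$, facts (F1)–(F3) give (8). ∎

The first order in (8) is even and the second is odd. The next lemma shows that almost every integer has one of these forms, with $q$ close to its cube root.

Fix $A\ge1$ and put $D=13A+73$. For a large real number $Q$, define
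$$\mathcal L=\ln Q,\qquad T=Q\mathcal L^D,\qquad X=Q^2T,\qquad H=\lfloor QT/4\rfloor. \tag{9}$$

**Lemma 6:** *Let $\kappa\in\{0,1\}$. All but $O_A(X\mathcal L^{-A})$ integers $v\in(5X,10X]$ with $v\equiv\kappa\pmod2$ can be written as*
$$v=q^2(t-\kappa)+h$$
*with primes $q,t,h$ satisfying $Q<q\le2Q$, $\ T<t-\kappa\le10T$ and $H<h\le2H$.*

*Proof:* See Appendix A, followed by Appendices B and C. ∎

**Theorem 3:** *For every $A\ge1$, all but $O_A(x(\ln x)^{-A})$ integers $v$ with $2\le v\le x$ satisfy*
$$N(v)\ge\frac{v^{1/3}}{(\ln v)^{5A+25}}. \tag{10}$$

*Proof:* For large $Q$, the primes in Lemma 6 satisfy
$$2q^2\le8Q^2\le h\le QT/2\le q(t-q).$$
Theorem 2 then gives $N(v)\ge Q-2\gg v^{1/3}(\ln v)^{-D/3}$. Since $D/3<5A+25$, this implies (10) for large $v$.

Cover $(\sqrt x,x]$ by the intervals $(5X,10X]$ with $X=2^{-i}x/10$, $i\ge0$, and determine $Q$ from $X$ by (9). In each interval, $\mathcal L\asymp\ln x$. The exceptions therefore number $O_A(x(\ln x)^{-A})$ in total, and the integers up to $\sqrt x$ fit within this bound. ∎

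The constant in Theorem 3 is ineffective because the proof uses the Siegel–Walfisz theorem.

By Lemma 1, a converter with $m_o=p(p+1)$ BMIs can form $pm_o$ samples under (A1)–(A3). For almost every $m_o$, it can form at least $m_o^{4/3-o(1)}$ samples. The proofs of Theorems 3 and 4 of [2] use the primality of $m_o$ only to obtain (A1)–(A3). Under the signal, matrix and noise assumptions of that paper, its bound
$$C\le\frac{m-\alpha-1}{2}\log_2(1+\gamma)+\frac12\log_2\big(1+(1+\alpha)\gamma\big)$$
on the capacity at signal-to-noise ratio $\gamma$ therefore applies to these converters. So does the resulting lower bound on the sampling rate. Both remain converse bounds.

## IV. Numerical Results

**Numerical Example 1:** For $p=3$, the table (2) is as follows.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=1$ | – | 2 | 2 | 2 |
| $i=2$ | 0 | – | 1 | 1 |
| $i=3$ | 2 | 2 | – | 0 |
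| $i=4$ | 1 | 1 | 1 | – |
| $i=5$ | 0 | 0 | 0 | 0 |

Any two columns have the sums $1,2,0$. Write $\mathbb F_9=\mathbb F_3(\iota)$ with $\iota^2=-1$, and take $(z_j)=(1,\iota,-1,-\iota)$. In coordinates 1 and 4, the rows $i=2,3,5$ give the differences
$$\iota+\mathbb F_3(\iota-1),\qquad 2+\mathbb F_3(\iota-1),\qquad \mathbb F_3(\iota-1).$$
These three sets partition $\mathbb F_9$. The 15 base words generate 135 words, and filling the hole adds 9, for a total of $12^2$.

**Numerical Example 2:** The following table compares the extension rates given by Theorem 1 and by the product bound [3].

| $m_o$ | 30 | 132 | 182 | 380 | 870 | 10302 |
|---|---|---|---|---|---|---|
| Product bound | 1 | 2 | 1 | 3 | 1 | 1 |
| Theorem 1 | 4 | 10 | 12 | 18 | 28 | 100 |

**Numerical Example 3:** The primes $q=11$, $t=37$ and $h=257$ satisfy the hypothesis of Theorem 2. They give nine MOLS at each of the orders $4734$ and $4613$.

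## V. Conclusion

The largest extension rate of segmented CS under (A1)–(A3) is the maximum number of MOLS of order $m_o$. This rate exceeds $\sqrt{m_o}-3/2$ when $m_o=p(p+1)$ with $p$ prime, and it is at least $m_o^{1/3-o(1)}$ for almost all $m_o$. The exponent $1/3$ has not been proved for every large order. By Theorem 2, it would follow if Lemma 6 held without exceptions.

## Appendix A: Start of Proof of Lemma 6

Write $e(\xi)=\exp(2\pi\mathrm i\xi)$, and let $\|\xi\|$ be the distance from $\xi$ to $\mathbb Z$. Let $\mu$, $\varphi$ and $\tau$ be the Möbius, Euler and divisor functions, and let $c_d$ be the Ramanujan sum. Put
$$R=\mathcal L^{4A+24},\qquad Y=\mathcal L^D=R^3\mathcal L^{A+1}\asymp H/Q^2 .$$
The letter $q$, with or without a subscript, denotes a prime in $(Q,2Q]$. The letter $K$ denotes a fixed constant that may be taken as large as needed. Implied constants may depend on $A$ and $K$.

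We use four known estimates. For (K1), (K3) and (K4), see [16]. Estimate (K2) follows from (K1) for $|\omega|$ up to any fixed power of $\mathcal L$, and from the Vinogradov–Korobov zero-free region for larger $|\omega|$; see [15, Sec. 2].

**(K1)** For $d\le R$, $\gcd(b,d)=1$ and $Q\le y\le Q^3$,
$$\sum_{p\le y,\ p\equiv b\ (d)}\ln p=\frac y{\varphi(d)}+O(y\mathcal L^{-K}).$$

**(K2)** For the same $b,d$, for $Q\le y\le2Q$, and for $|\omega|\le2Q^3$,
$$\sum_{q\le y,\ q\equiv b\ (d)}q^{\mathrm i\omega}=\frac1{\varphi(d)}\int_Q^y\frac{w^{\mathrm i\omega}}{\ln w}\,dw+O(Q\mathcal L^{-K}).$$

**(K3)** If the points $\xi_i$ are $\delta$-separated modulo 1 and $f$ is supported on $H$ consecutive integers, then
$$\sum_i\Big|\sum_hf(h)e(\xi_ih)\Big|^2\le(H+\delta^{-1})\sum_h|f(h)|^2 .$$
The dual inequality holds with the same constant.

**(K4)** If $\gcd(b,d)=1$ and $|\xi-b/d|\le d^{-2}$, then
$$\sum_{1\le z\le Z}\min\big(Y,\|\xi z\|^{-1}\big)\ll(Z/d+1)(Y+d\ln 2d).$$

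Let $\lambda(s)=\ln(s+\kappa)$ if $T<s\le10T$ and $s+\kappa$ is prime, and let $\lambda(s)=0$ otherwise. Define
$$a(z)=\sum_{q^2s=z}\lambda(s),\qquad \rho=\sum_qq^{-2}\asymp\frac1{Q\mathcal L}.$$
On the integers in $(H,2H]$, define
$$\theta(h)=\mathbf 1[h\text{ is prime}]\,\ln h,\qquad \theta^\sharp(h)=\sum_{d\le R}\frac{\mu(d)}{\varphi(d)}c_d(h).$$
Both functions are zero elsewhere. The integer $v$ has the required representation whenever the additive convolution $(a*\theta)(v)$ is positive.

Let $\mathcal V$ be the set of $v\in(5X,10X]$ with $v\equiv\kappa\pmod2$. Appendix B proves that
$$\sum_v\big|\big(a*(\theta-\theta^\sharp)\big)(v)\big|^2\ll X(\rho H)^2\mathcal L^{-A}. \tag{11}$$
Appendix C finds numbers $\mathfrak S(v)\ge1$ such that
$$\sum_{v\in\mathcal V}\big|(a*\theta^\sharp)(v)-\mathfrak S(v)\rho H\big|\ll X\rho H\mathcal L^{-A}. \tag{12}$$
By Markov's inequality, both errors are at most $\rho H/3$ for all but $O(X\mathcal L^{-A})$ elements of $\mathcal V$. For these $v$, we have $(a*\theta)(v)\ge\rho H/3>0$. Thus (11) and (12) imply Lemma 6.

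## Appendix B: Proof of (11)

Put $M(\xi)=\sum_za(z)e(\xi z)$ and $S(\xi)=\sum_h(\theta-\theta^\sharp)(h)e(\xi h)$. By Parseval's identity, it suffices to show that
$$\int_0^1|M|^2|S|^2\,d\xi\ll TH^2\mathcal L^{-A-2}. \tag{13}$$

*Step 1: Short sums.* Define
$$W(\xi)=\sum_{z,z'}a(z)a(z')\,e\big(\xi(z-z')\big)\,(H-|z-z'|)_+=\int_0^1|M(\xi+\beta)|^2\Big|\sum_{h=1}^He(\beta h)\Big|^2d\beta .$$
The last kernel is $\gg H^2$ for $\|\beta\|\le1/(2H)$. Hence, for any interval $I$ of length $1/(2H)$ and any $\xi\in I$,
$$\int_I|M|^2\ll W(\xi)/H^2. \tag{14}$$
The function $a$ is supported in $(X,40X]$. Counting $s$ for each $q$ shows that its sum over an interval of length $\ell\ge Q^2$ is $O(\ell\mathcal L/Q)$. Therefore, for every $\xi$,
$$W(\xi)\ll TH^2\mathcal L^2. \tag{15}$$

*Step 2: Cancellation in $W$.* Write $z=q_1^2s$ and $z'=q_2^2s'$, and apply the Cauchy–Schwarz inequality in $(s,s')$. This gives
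$$W(\xi)^2\ll T^2\mathcal L^4\sum_{q_1,\dots,q_4}\sum_s\Big|\sum_{s'}e\big(\xi(q_4^2-q_2^2)s'\big)\,(H-|\Delta|)_+\,(H-|\Delta'|)_+\Big|.$$
Here $\Delta=q_1^2s-q_2^2s'$ and $\Delta'=q_3^2s-q_4^2s'$, and $s,s'$ run over all integers in $(T,10T]$.

As a function of $s'$, the weight has maximum and total variation $O(H^2)$, and it is supported on $O(Y)$ integers. By partial summation, the inner sum is
$$\ll H^2\min\big(Y,\|\xi(q_4^2-q_2^2)\|^{-1}\big).$$
The weight vanishes unless both $q_1^2/q_2^2$ and $q_3^2/q_4^2$ lie within $H/X\le1/Q$ of $s'/s$. This forces $q_3=q_1q_4/q_2+O(1)$. Thus, for given $q_2$ and $q_4$, only $O(QT)=O(H)$ triples $(q_1,q_3,s)$ contribute. It follows that
$$W(\xi)\ll TH^2\mathcal L^2\Big(\frac\Omega H\Big)^{1/2},\qquad \Omega=\sum_{q_2,q_4}\min\big(Y,\|\xi(q_4^2-q_2^2)\|^{-1}\big). \tag{16}$$

By Dirichlet's approximation theorem, we can choose for each $\xi$ a reduced fraction $b/d$ with $d\le H/R$ and $|\xi-b/d|\le R/(dH)$. Suppose that $d>R$. Since $Y\ge R$, estimate (K4) gives
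$$\sum_{1\le z\le3Q^2}\min\big(Y,\|\xi z\|^{-1}\big)\ll H\mathcal L/R .$$
Each $z\ge1$ equals $|q_4^2-q_2^2|$ for at most $2\tau(z)$ pairs, and $\sum_{z\le3Q^2}\tau(z)^2\ll Q^2\mathcal L^3$. Another use of the Cauchy–Schwarz inequality gives
$$\Omega\ll QY+(Q^2\mathcal L^3)^{1/2}(YH\mathcal L/R)^{1/2}\ll H\mathcal L^2R^{-1/2}.$$
By (16),
$$W(\xi)\ll TH^2\mathcal L^3R^{-1/4}\qquad\text{when }d>R. \tag{17}$$

*Step 3: Minor intervals.* Divide $[0,1)$ into $2H$ equal intervals. Call an interval minor if it contains a point with $d>R$, and major otherwise.

We have $\sum_h\theta(h)^2\ll H\mathcal L$. The dual form of (K3) gives
$$\sum_h\theta^\sharp(h)^2\le(H+R^2)\sum_{d\le R}\frac1{\varphi(d)}\ll H\mathcal L .$$
Applying (K3) separately to the even-numbered and odd-numbered intervals gives $\sum_I\sup_I|S|^2\ll H^2\mathcal L$. By (14) and (17), the contribution of the minor intervals to (13) is
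$$\ll TH^2\mathcal L^4R^{-1/4}=TH^2\mathcal L^{-A-2}.$$

*Step 4: Major intervals.* Every point of a major interval lies within $R/H$ of a reduced fraction $b/d$ with $d\le R$. Hence there are $O(R^3)$ such intervals. For $H\le y\le2H$, both of the sums
$$\sum_{h\le y}\theta(h)e(bh/d)\qquad\text{and}\qquad\sum_{h\le y}\theta^\sharp(h)e(bh/d)$$
equal $(y-H)\mu(d)/\varphi(d)+O(H\mathcal L^{-K})$. For the first sum, this follows from (K1). For the second, expand the Ramanujan sums. The frequency $-b/d$ gives the main term. Every other frequency gives a geometric sum of size $O(R^2)$, and the coefficients have total absolute value at most $R$.

Partial summation loses only a factor $O(R)$. So $S(\xi)\ll H\mathcal L^{-K}$ on the major intervals, for every fixed $K$. By (14) and (15), these intervals contribute $O(R^3TH^2\mathcal L^{2-2K})$. Taking $K$ large proves (13). ∎

## Appendix C: Proof of (12)

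*Step 1: Distribution in short intervals.* Let $d\le R$, and let $b,b'$ be reduced residues modulo $d$. Let $Z_{d,b,b'}(v)$ be the sum of $\lambda(s)$ over the pairs $(q,s)$ with
$$q\equiv b,\quad s+\kappa\equiv b'\pmod d,\qquad v-2H\le q^2s<v-H .$$
We show that
$$\sum_{v\in\mathcal V}\Big|Z_{d,b,b'}(v)-\frac{\rho H}{\varphi(d)^2}\Big|\ll\frac{X\rho H\mathcal L}{Y}. \tag{18}$$

With $\delta_u$ the unit mass at $u$, define the measures
$$\nu_1=\sum_{q\equiv b}q^{-2}\delta_{2\ln q},\qquad \nu_2=\sum_{s+\kappa\equiv b'}\frac{\lambda(s)}s\,\delta_{\ln s}.$$
Let $\nu_0$ be the image of the measure $dy/(\varphi(d)y^2\ln y)$ on $(Q,2Q]$ under $y\mapsto2\ln y$. For a measure $\nu$, put $\bar\nu(u)=T\,\nu([u,u+1/T))$. An interval of length $1/T$ contains $O(1)$ of the points $\ln s$, so
$$\bar\nu_2\ll\mathcal L,\qquad \overline{\nu_1*\nu_2}\ll\rho\mathcal L. \tag{19}$$

By (K2) and partial summation, the Fourier transform of $\nu_1-\nu_0$ is $O(\rho\mathcal L^{-K})$ for $|\omega|\le Q^3$. It is $O(\rho)$ everywhere. The function $\bar\nu_2$ is supported on an interval of bounded length, and its Fourier transform is $O(\mathcal LT/|\omega|)$. Plancherel's theorem therefore gives
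$$\big\|(\nu_1-\nu_0)*\bar\nu_2\big\|_2^2\ll\rho^2\mathcal L^{2-2K}+\rho^2\mathcal L^2T^2Q^{-3}\ll\rho^2\mathcal L^{2-2K}. \tag{20}$$

The density $f$ of $\nu_0$ has maximum and total variation $O(\rho)$, and its integral is $\rho/\varphi(d)+O(\rho\mathcal L^{-K})$. If $4X<\exp u\le10X$, then every real $s>0$ with $f(u-\ln s)\ne0$ lies in $(T,10T]$. For such $u$, estimate (K1) and partial summation show that the density of $\nu_0*\nu_2$ is
$$\sum_{s+\kappa\equiv b'}\frac{\lambda(s)}s\,f(u-\ln s)=\frac\rho{\varphi(d)^2}+O(\rho\mathcal L^{-K}). \tag{21}$$
Put $E=\overline{\nu_1*\nu_2}-\rho/\varphi(d)^2$ and $U=[\ln(4.5X),\ \ln(10X)-1/T]$. Then (20) and (21) give
$$\int_U|E|\ll\rho\mathcal L^{1-K}. \tag{22}$$

For $v\in\mathcal V$, let $J_v=[\ln(v-2H),\ln(v-H))$. This interval lies in $U$ and has length $(H/v)(1+O(1/Q))$. If $\ln(q^2s)\in J_v$, then $q^2s=v(1+O(1/Q))$. Hence
$$Z_{d,b,b'}(v)=v\,\big(1+O(1/Q)\big)\,(\nu_1*\nu_2)(J_v).$$
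Replacing $(\nu_1*\nu_2)(J_v)$ by $\int_{J_v}\overline{\nu_1*\nu_2}$ affects only the mass within $1/T$ of the endpoints. By (19), that mass is $O(\rho\mathcal L/T)$. Since $X/T\asymp H/Y$,
$$\Big|Z_{d,b,b'}(v)-\frac{\rho H}{\varphi(d)^2}\Big|\ll X\int_{J_v}|E|+\frac{\rho H\mathcal L}Y .$$
Each $u$ belongs to at most $H+1$ of the intervals $J_v$. Summing over $v$ and using (22) with $K=D$ proves (18).

*Step 2: The singular series.* The primes $q$ and $s+\kappa$ exceed $R$, so
$$(a*\theta^\sharp)(v)=\sum_{d\le R}\frac{\mu(d)}{\varphi(d)}\sum_{b,b'}c_d\big(v-b^2(b'-\kappa)\big)\,Z_{d,b,b'}(v),$$
where $b,b'$ run over the reduced residues modulo $d$. Define
$$g_v(d)=\frac{\mu(d)}{\varphi(d)^3}\sum_{b,b'}c_d\big(v-b^2(b'-\kappa)\big).$$
There are at most $R^3$ triples $(d,b,b')$, and $|c_d|\le\varphi(d)$. Since $R^3\mathcal L/Y=\mathcal L^{-A}$, estimate (18) gives
$$\sum_{v\in\mathcal V}\Big|(a*\theta^\sharp)(v)-\rho H\sum_{d\le R}g_v(d)\Big|\ll X\rho H\mathcal L^{-A}. \tag{23}$$

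The function $g_v$ is supported on squarefree integers, and it is multiplicative by the Chinese remainder theorem. For a prime $p$, let $r_p$ be the number of nonzero residues $b$ with $v+\kappa b^2\equiv0\pmod p$. The congruence $b^2(b'-\kappa)\equiv v$ has exactly $p-1-r_p$ solutions in nonzero residues $b,b'$. Using $c_p(y)=p\,\mathbf 1[p\mid y]-1$, we obtain
$$g_v(p)=-\frac1{(p-1)^2}+\frac{p\,r_p}{(p-1)^3}. \tag{24}$$
Since $r_p\le2\gcd(p,v)$, it follows that $|g_v(d)|\ll\gcd(d,v)\,d^{-7/4}$. Also, $\sum_{v\le10X}\gcd(d,v)\le10X\tau(d)$. Thus the series $\mathfrak S(v)=\sum_dg_v(d)$ converges absolutely, and
$$\sum_{v\in\mathcal V}\sum_{d>R}|g_v(d)|\ll XR^{-1/2}\ll X\mathcal L^{-A}. \tag{25}$$

Finally, $v\equiv\kappa\pmod2$ gives $r_2=1$, and hence $g_v(2)=1$. By (24),
$$\mathfrak S(v)\ge2\prod_{p>2}\Big(1-\frac1{(p-1)^2}\Big)\ge2\prod_{j\ge2}\Big(1-\frac1{j^2}\Big)=1 .$$
Together with (23) and (25), this proves (12) and completes the proof of Lemma 6. ∎

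## References

[1] O. Taheri and S. A. Vorobyov, "Segmented compressed sampling for analog-to-information conversion: Method and performance analysis," *IEEE Trans. Signal Process.*, vol. 59, pp. 554–572, 2011.

[2] H. Fang, S. A. Vorobyov, and H. Jiang, "Performance limits of segmented compressive sampling: Correlated samples versus bits," arXiv:1411.5178, 2014.

[3] H. F. MacNeish, "Euler squares," *Ann. of Math.*, vol. 23, pp. 221–227, 1922.

[4] R. C. Bose, S. S. Shrikhande, and E. T. Parker, "Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture," *Canad. J. Math.*, vol. 12, pp. 189–203, 1960.

[5] S. Chowla, P. Erdős, and E. G. Straus, "On the maximal number of pairwise orthogonal Latin squares of a given order," *Canad. J. Math.*, vol. 12, pp. 204–208, 1960.

[6] R. M. Wilson, "Concerning the number of mutually orthogonal Latin squares," *Discrete Math.*, vol. 9, pp. 181–198, 1974.

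[7] T. Beth, "Eine Bemerkung zur Abschätzung der Anzahl orthogonaler lateinischer Quadrate mittels Siebverfahren," *Abh. Math. Sem. Univ. Hamburg*, vol. 53, pp. 284–288, 1983.

[8] M. G. Lu, "The maximum number of mutually orthogonal Latin squares," *Kexue Tongbao*, vol. 30, pp. 154–159, 1985.

[9] C. J. Colbourn and J. H. Dinitz, Eds., *Handbook of Combinatorial Designs*, 2nd ed. Chapman & Hall/CRC, 2007.

[10] C. D. Rosin, "Improved lower bounds for mutually orthogonal Latin squares (MOLS) at 33 orders," arXiv:2611.16299, 2026.

[11] S. Bereg and P. J. Dukes, "A lower bound on permutation codes of distance $n-1$," arXiv:1902.04153, 2019.

[12] R. J. R. Abel and D. T. Todorov, "Four MOLS of orders 20, 30, 38, and 44," *J. Combin. Theory Ser. A*, vol. 64, pp. 144–148, 1993.

[13] M. Wojtas, "New Wilson-type constructions of mutually orthogonal Latin squares," *Discrete Math.*, vol. 32, pp. 191–199, 1980.

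[14] A. E. Brouwer and G. H. J. van Rees, "More mutually orthogonal Latin squares," *Discrete Math.*, vol. 39, pp. 263–281, 1982.

[15] K. Matomäki, M. Radziwiłł, and T. Tao, "Correlations of the von Mangoldt and higher divisor functions I. Long shift ranges," *Proc. London Math. Soc.*, vol. 118, pp. 284–350, 2019.

[16] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. American Mathematical Society, 2004.
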